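# Some results about the strong consistency of weighted varextropy estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give an elementary proof of the strong consistency of the resubstitution estimator of weighted varextropy (Goodarzi and Zamini, 2025, Theorem 6). The estimator is a sample variance, so the density estimate has to be controlled only at the observations, and no uniform consistency theorem is needed. The original statement omits a bandwidth condition and is false without one. Our short proof applies when $nh_n/\log n\to\infty$, as the original argument implicitly requires, and it allows discontinuous densities. A separate argument shows that the exact condition is $nh_n\to\infty$. Finally, we apply the short method to the quantile-based estimator.

**Keywords:** Weighted varextropy, Kernel estimation, Resubstitution, Strong consistency.

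## 1. Introduction

Let $X$ be a non-negative random variable with density $f$ and distribution function $F$. Lad et al. (2015) introduced the extropy $J(X)=-\frac12E[f(X)]$ as a dual of entropy. Vaselabadi et al. (2021) studied the corresponding variance $VJ(X)=\frac14Var[f(X)]$, called varextropy. Its weighted version is

$$
VJ^w(X)=\frac14Var[Xf(X)]=\frac14\left[\int_0^\infty x^2f^3(x)\,dx-\Big(\int_0^\infty xf^2(x)\,dx\Big)^2\right].\tag{1.1}
$$

Goodarzi and Zamini (2025), to whom we refer for the history of (1.1), proposed two estimators of it. The first uses resubstitution, in the manner of Ahmad and Lin (1976) and Joe (1989). The second uses the quantile density estimator of Soni et al. (2012). For related estimators of density functionals, see Mason et al. (2010).

Our main concern is Theorem 6 of Goodarzi and Zamini. It asserts that the first estimator converges almost surely (a.s.) if $f$ is bounded and $E(X^2)<\infty$. Their proof, the only one we know, cites the a.s. convergence

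$$
\sup_x|f_n(x)-f(x)|\to0\tag{1.2}
$$

of the kernel estimator $f_n$ with bandwidth $h_n$. The difficulty lies in (1.2), whose proofs are surveyed by Wied and Weißbach (2012).

Moreover, (1.2) does not follow from the stated assumptions. With a Lipschitz kernel it forces $f$ to be uniformly continuous on $\mathbb R$, which excludes the exponential and reciprocal densities. It also requires $nh_n/\log n\to\infty$ (Bertrand-Retali, 1978; see Silverman, 1986, Section 3.7). We use this last fact only for comparison.

The simpler proof is in Section 2. Sections 3 and 4 are supplements, and Section 2 does not depend on them. We begin with two standard facts.

**Theorem 1 (Lebesgue's differentiation theorem).** *If $f$ is integrable, then almost every $x$ is a Lebesgue point of $f$, that is,*

$$
\lim_{r\to0}\frac1r\int_{|z-x|\le r}|f(z)-f(x)|\,dz=0 .
$$

The second fact is the device of Maker (1940) and Breiman (1957). Throughout, $X_1,X_2,\ldots$ are independent copies of $X$.

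**Proposition 1.** *Suppose that $0\le\varphi_n\le G$, $E[G(X)]<\infty$ and $\varphi_n(X)\to0$ a.s. Then $\frac1n\sum_{i=1}^n\varphi_n(X_i)\to0$ a.s.*

**Proof.**
For each $m$, the strong law of large numbers bounds the upper limit by $E[\sup_{k\ge m}\varphi_k(X)]$. This tends to $0$ as $m\to\infty$, by dominated convergence. ∎

## 2. Kernel estimation

Let $K$ be a probability density, let $K_h(x)=h^{-1}K(x/h)$, and let $h_n\to0$ be a sequence of positive numbers. The kernel estimator and its leave-one-out version are

$$
f_n(x)=\frac1n\sum_{j=1}^nK_{h_n}(x-X_j),\qquad \tilde f_n(X_i)=\frac1{n-1}\sum_{j\ne i}K_{h_{n-1}}(X_i-X_j).
$$

The resubstitution estimator is

$$
\tilde VJ^w(X)=\frac1{4n}\sum_{i=1}^nX_i^2\tilde f_n^2(X_i)-\frac14\Big(\frac1n\sum_{i=1}^nX_i\tilde f_n(X_i)\Big)^2.\tag{2.1}
$$

Goodarzi and Zamini impose three conditions on the kernel:

1. $K$ has bounded support.
2. $K$ is even.
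3. $K$ is Lipschitz, with constant $M$.

In this section we use only that $K$ has bounded support and is bounded by some $\kappa$. After multiplying the bandwidths by a constant and rescaling $K$, we may assume that $K$ vanishes outside $[-1,1]$.

Suppose that $f\le B$, and put $g_h(x)=E[K_h(x-X)]$. Then $0\le g_h\le B$, and Theorem 1 gives, for almost every $x$,

$$
|g_h(x)-f(x)|\le\frac\kappa h\int_{|z-x|\le h}|f(z)-f(x)|\,dz\to0\qquad(h\to0).\tag{2.2}
$$

**Theorem 2.** *Suppose that $f\le B$, $E(X^2)<\infty$ and $nh_n/\log n\to\infty$. Then $\tilde VJ^w(X)\to VJ^w(X)$ a.s.*

**Proof.**
For a vector $(a_i)_{i\le n}$, write $\|a_i\|_n^2=\frac1n\sum a_i^2$. Its standard deviation $s(a_i)=\min_c\|a_i-c\|_n$ is its distance from the constant vectors, so $s$ is 1-Lipschitz. By (2.1) and the strong law,

$$
4\tilde VJ^w(X)=s^2\big(X_i\tilde f_n(X_i)\big),\qquad s^2\big(X_if(X_i)\big)\to4VJ^w(X)\quad a.s.
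$$

With $h=h_{n-1}$, these two standard deviations differ by at most

$$
\big\|X_i\big(g_h(X_i)-f(X_i)\big)\big\|_n+\big\|X_i\big(\tilde f_n(X_i)-g_h(X_i)\big)\big\|_n=:I_1+I_2.\tag{2.3}
$$

By (2.2), Proposition 1 applies to $\varphi_n(x)=x^2(g_h(x)-f(x))^2\le B^2x^2$. Hence $I_1\to0$ a.s.

Given $X_i=x$, the value $\tilde f_n(X_i)$ is an average of $n-1$ independent copies of $\xi=K_h(x-X)$. Here $0\le\xi\le\kappa/h$, $E\xi=g_h(x)$ and $E\xi^2\le\kappa B/h$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$
Ee^{t(\xi-E\xi)}\le e^{t^2\kappa B/h}\qquad\text{for }|t|\le h/\kappa .
$$

Let $0<\varepsilon\le B$. Markov's inequality with $t=\pm\varepsilon h/(2\kappa B)$, summed over $i$, gives the usual Bernstein-type bound

$$
P\Big(\max_{i\le n}|\tilde f_n(X_i)-g_h(X_i)|>\varepsilon\Big)\le2n\exp\Big(-\frac{(n-1)h\varepsilon^2}{4\kappa B}\Big).
$$

The right side is summable in $n$. By the Borel–Cantelli lemma,

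$$
\max_{i\le n}|\tilde f_n(X_i)-g_h(X_i)|\to0\quad a.s.\tag{2.4}
$$

As $\|X_i\|_n^2\to E(X^2)$ a.s., it follows that $I_2\to0$ a.s. ∎

**Remark 1.** Goodarzi and Zamini also write their estimator with $f_n(X_i)$ in place of $\tilde f_n(X_i)$. The proof covers this version too. Indeed, it is unchanged if $\tilde f_n$ is formed with $h=h_n$, and then

$$
f_n(X_i)=\Big(1-\frac1n\Big)\tilde f_n(X_i)+\frac{K(0)}{nh}.
$$

So (2.4) holds for $f_n$, with $h=h_n$.

## 3. The bandwidth condition

The original theorem assumes of the bandwidth only that $h_n\to0$. The next example shows that this is not enough.

**Example 3.1.** Let $X$ be uniform on $(0,1)$, so that $VJ^w(X)=\frac1{48}$, and let $h_n=n^{-4}$. The probability that two of the first $n$ observations lie within $h_{n-1}$ of each other is at most $n^2h_{n-1}$, which is summable. Hence, a.s., $\tilde VJ^w(X)=0$ for all large $n$.

We now find all bandwidth sequences for which the original statement is true. The proof is longer than that of Theorem 2. Its sufficiency part is needed only for bandwidths too small for (1.2) to hold.

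We approximate the kernel on a fine partition, as in the $L^1$ theory of Devroye (1983), and truncate as in Kolmogorov's strong law. We also use two classical inequalities.

* *Doob's inequality.* A martingale $(S_r)$ satisfies $E\max_{r\le N}|S_r|^p\le(\frac p{p-1})^pE|S_N|^p$ for $p>1$.
* *The Efron–Stein inequality* (Boucheron et al., 2013, Theorem 3.1). Let $Z,Z_1,\ldots,Z_N$ be square-integrable functions of independent variables $X_1,\ldots,X_N$, with $Z_i$ not depending on $X_i$. Then $Var(Z)\le\sum_iE(Z-Z_i)^2$.

**Theorem 3.** *Let $K$ satisfy conditions 1 and 3, and let $h_n\to0$. Then $\tilde VJ^w(X)\to VJ^w(X)$ a.s. for every bounded $f$ with $E(X^2)<\infty$ if and only if $nh_n\to\infty$.*

**Proof.**
*Sufficiency.* Let $h=h_{n-1}$. Only the term $I_2$ in (2.3) needs a new argument. Let $F_n$ be the empirical distribution and put

$$
e_n(x)=\int K_h(x-y)\,d(F_n-F)(y).
$$

Uniformly in $i$, we have $\tilde f_n(X_i)-g_h(X_i)=\frac n{n-1}e_n(X_i)+O(\frac1{nh})$. It therefore suffices to prove that $\int x^2e_n^2\,dF_n\to0$ a.s.

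Fix an integer $m\ge1$. Let $N$ be the power of two with $N/2<n\le N$, and put $\ell=m/N$. Then $\ell/h\to0$, so we may assume $\ell\le h\le1$. Below, $C$ denotes constants independent of $n$ and $m$, while $C_m$ may depend on $m$.

For each cell $I=[j\ell,(j+1)\ell)$, $j\in\mathbb Z$, let $p_I=P(X\in I)$ and $\nu_I(r)=\#\{i\le r:X_i\in I\}$. Define

$$
d(x)=\frac1m\max_{r\le N}|\nu_I(r)-rp_I|\quad(x\in I),\qquad w(x)=1+x^2,\qquad W_N=\int w\,(d^2+d^4)\,dx .
$$

Then $|F_n(I)-p_I|\le2\int_Id$, and hence $F_n(I)\le\int_I(B+2d)$. Also, $w(x)\le Cw(z)$ when $|x-z|\le3$.

On each cell, $K_h(x-\cdot)$ is at most $\kappa/h$ and oscillates by at most $M\ell/h^2$. Summing over the cells that meet $[x-h,x+h]$ gives

$$
|e_n(x)|\le\int_{x-2h}^{x+2h}\Big(\frac{2\kappa}h\,d(y)+\frac{M\ell}{h^2}\big(2B+2d(y)\big)\Big)dy\le C\bar d(z)+\frac{C\ell}h .
$$

Here $z$ is any point of the cell of $x$, and $\bar d(z)$ is the average of $d$ over $[z-3h,z+3h]$. By Jensen's inequality and Fubini's theorem, $\int w\bar d^{\,p}\le C\int wd^p$ for $p=2,4$. Since $2d\bar d^{\,2}\le d^2+\bar d^{\,4}$, we obtain, a.s.,

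$$
\int x^2e_n^2\,dF_n\le C\int w\,\bar d^{\,2}(B+2d)\,dz+o(1)\le CW_N+o(1).\tag{3.1}
$$

Let $Z$ be the part of $W_N$ coming from the cells that meet $[0,\sqrt N]$. Over the powers of two, $\sum_NNP(X^2>N)<\infty$. So, a.s. for large $N$, the other cells contain none of $X_1,\ldots,X_N$. On them $d=p_I/\ell\le B$, and thus

$$
W_N-Z\le CE[w(X);X>\sqrt N]\to0.\tag{3.2}
$$

The second and fourth central moments of $\nu_I(N)$ are at most $Np_I$ and $Np_I+3(Np_I)^2$, and $Np_I\le Bm$. Doob's inequality therefore gives $E(d^2+d^4)\le Cp_I/(m\ell)$ on $I$. Hence

$$
EZ\le C/m.\tag{3.3}
$$

Let $Z_i$ be obtained from $Z$ by omitting $X_i$ from all the counts $\nu_I(r)$, leaving the terms $rp_I$ unchanged. Only the cell $I$ containing $X_i$ is affected, and there both versions of $d$ are at most $(1+B)\nu_I(N)$. So

$$
|Z-Z_i|\le C\ell\,w(X_i)\,\nu_I^4(N)\,1\{X_i\le2\sqrt N\}.
$$

Given $X_i$, the variable $\nu_I(N)-1$ is binomial with mean at most $Bm$, so $E[\nu_I^8(N)\mid X_i]\le C_m$. The Efron–Stein inequality now gives, over the powers of two $N\ge m$,

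$$
\sum_NVar(Z)\le C_mE\Big[w^2(X)\sum_{N\ge w(X)/5}\frac1N\Big]\le10\,C_mE[w(X)]<\infty .
$$

Thus $Z-EZ\to0$ a.s. By (3.1)–(3.3), $\limsup_n\int x^2e_n^2\,dF_n\le C/m$ a.s. Since $m$ is arbitrary, sufficiency follows.

*Necessity.* Suppose that $h=h_{n-1}$ satisfies $(n-1)h\le\Lambda$ for infinitely many $n$, and consider only these $n$. Put

$$
c=\frac1{25(1+4\kappa)},\qquad\theta=\frac{20\Lambda}c ,
$$

and let $X$ be uniform on $(0,\theta)$. Then $VJ^w(X)=\frac1{48}$.

If $n(n-1)h\le\theta/2$, then with probability at least $\frac12$ no two observations are within $h$ of each other. In that event $\tilde VJ^w(X)=0$.

If $n(n-1)h>\theta/2$, consider

$$
T=\frac1n\sum_iX_i\tilde f_n(X_i)\le\frac1{n(n-1)}\sum_{i\ne j}\theta K_h(X_i-X_j).
$$

Each term of the last sum is at most $\theta\kappa/h$, and has conditional mean at most $1$ given either $X_i$ or $X_j$. Expanding the square gives

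$$
ET^2\le1+\frac{2\theta\kappa}{n(n-1)h}\le1+4\kappa .
$$

Also $ET=E[Xg_h(X)]\to\frac12$. Since $ET\le\frac15+\big(ET^2\,P(T\ge\frac15)\big)^{1/2}$, we get $P(T\ge\frac15)\ge c$ for large $n$.

Let $R$ be the proportion of indices $i$ with $\tilde f_n(X_i)\ne0$. Then $ER\le2\Lambda/\theta$, so $P(R>\frac15)\le c/2$. With probability at least $c/2$, we thus have both $T\ge\frac15$ and $R\le\frac15$. In that event, the Cauchy–Schwarz inequality gives

$$
\tilde VJ^w(X)\ge\frac14\Big(\frac{T^2}R-T^2\Big)\ge\frac1{25}.
$$

The two cases show that $\tilde VJ^w(X)$ does not tend to $\frac1{48}$, even in probability. ∎

## 4. Quantile-based estimation

Let $X_{(1)}<\cdots<X_{(n)}$ be the order statistics, let $Q_n(u)=X_{(\lceil nu\rceil)}$, and write $h=h_n$. The second estimator of Goodarzi and Zamini is

$$
\bar VJ^w(X)=\frac14\left[\int_0^1\frac{Q_n^2(u)}{\tilde q_n^2(u)}\,du-\Big(\int_0^1\frac{Q_n(u)}{\tilde q_n(u)}\,du\Big)^2\right],\qquad\tilde q_n(u)=\sum_{j=1}^n\frac{a_j(u)}{f_n(X_{(j)})}.
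$$

They give $\tilde q_n$ both as an integral and as a sum. These correspond to the weights

$$
a_j(u)=\int_{(j-1)/n}^{j/n}K_h(t-u)\,dt\qquad\text{and}\qquad a_j(u)=\frac1nK_h\Big(\frac jn-u\Big),
$$

and we allow either choice. Terms of weight zero are omitted, and we set $1/0=\infty$ and $1/\infty=0$.

Their Theorem 7 treats bounded $X$ by citing uniform convergence of $\tilde q_n$. Under the bandwidth condition of Theorem 2, the method of Section 2 needs neither that convergence nor the boundedness of $X$.

**Theorem 4.** *Under conditions 1–3 and the assumptions of Theorem 2, $\bar VJ^w(X)\to VJ^w(X)$ a.s.*

**Proof.**
Regard $(0,1)$ as a probability space. The variance of $Q_n/\tilde q_n$ is $4\bar VJ^w(X)$, and the variance of $Q_nf(Q_n)$ is $s^2(X_if(X_i))$. As in Theorem 2, it suffices to show that the $L^2(0,1)$ distance between these two functions tends to $0$ a.s.

Put $a(u)=\sum_ja_j(u)$ and $i=\lceil nu\rceil$. Then $H_n(u)=a(u)/\tilde q_n(u)$ is a weighted harmonic mean of values $f_n(X_{(j)})$ with $|j-i|\le nh+1$. By Remark 1,

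$$
\varepsilon_n=\max_{j\le n}|f_n(X_j)-g_h(X_j)|\to0\quad a.s.
$$

Apply (2.4) to the uniform variables $U_k=F(X_k)$, with kernel $1_{[-1,0]}$ and bandwidth $2h$. Almost surely for large $n$, each interval $[U_k,U_k+2h]$ contained in $[0,1]$ holds more than $nh+1$ of the other $U_j$. Hence $|j-i|\le nh+1$ implies $|F(X_{(j)})-F(X_{(i)})|<2h$. It follows that

$$
|H_n(u)-f(Q_n(u))|\le\varepsilon_n+\rho_h(Q_n(u)),\qquad H_n(u)\le B+\varepsilon_n,\tag{4.1}
$$

where

$$
\rho_h(x)=\sup\big\{|g_h(y)-f(x)|:\ |F(y)-F(x)|<2h\big\}\le B.
$$

Since $F$ and $g_h$ are continuous, the supremum may be taken over rational $y$, so $\rho_h$ is measurable.

Let $x$ be a Lebesgue point with $f(x)>0$, and put $L=3/f(x)$. As $F'(x)=f(x)$, the condition $|F(y)-F(x)|<2h$ forces $|y-x|\le Lh$ for small $h$. Thus

$$
\rho_h(x)\le\frac\kappa h\int_{|z-x|\le(L+1)h}|f(z)-f(x)|\,dz\to0 ,
$$

and Proposition 1 gives $\|X_i\rho_h(X_i)\|_n\to0$ a.s.

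By condition 3, $a(u)=\int_0^1K_h(t-u)\,dt+O(\frac1{nh})$ uniformly in $u$. For $h\le\frac12$, this integral equals $1$ on $[h,1-h]$ and, by condition 2, lies in $[\frac12,1]$ on the rest of $(0,1)$. So $b_n=|1/a-1|$ satisfies $b_n\le2$ for large $n$, and $\int_0^1b_n^2\to0$. For every $A>0$,

$$
\int_0^1Q_n^2b_n^2\,du\le A^2\int_0^1b_n^2\,du+\frac4n\sum_{i=1}^nX_i^21\{X_i>A\}.
$$

Letting $n\to\infty$ and then $A\to\infty$ shows that $\|Q_nb_n\|_{L^2}\to0$ a.s. Finally, by (4.1),

$$
\Big\|\frac{Q_n}{\tilde q_n}-Q_nf(Q_n)\Big\|_{L^2}\le\varepsilon_n\|X_i\|_n+\|X_i\rho_h(X_i)\|_n+(B+\varepsilon_n)\|Q_nb_n\|_{L^2}\to0\quad a.s.\qquad∎
$$

## 5. Conclusion

In this article, we derived the strong consistency of the resubstitution estimator from the strong law of large numbers, Lebesgue's differentiation theorem and one exponential bound at the $n$ observations. This proof uses no continuity of the density and no smoothness or symmetry of the kernel. We also showed that the original statement holds exactly when $nh_n\to\infty$. For the quantile-based estimator, we proved strong consistency when $nh_n/\log n\to\infty$, and we did not determine its exact bandwidth condition. All the results concern non-random bandwidths.
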